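# On the Number of Points in the Nucleolus of NTU-Games Defined by Multiple Objective Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nucleolus of a game with non-transferable utility is a finite set. Christensen, Lind and Tind showed that it is a single point for the game of a multiple objective linear program, when excesses are measured per capita. We ask how large the finite set can be, and how far the single point depends on this way of measuring.

Consider programs with $n$ objectives, let the payoff set be the feasible region in criterion space, and multiply the per capita excess of each coalition of size $k$ by a weight $w_k>0$. The nucleolus is a singleton for all these programs if and only if $w_k\le w_1$ for all $k<n$. For every strictly increasing choice of weights, including the total excess $w_k=k$, some program has a nucleolus with at least $2^{n^2/6-O(n\log n)}$ points.

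No $n$-player game has a nucleolus with more than $2^{n(n-1)}$ points. If each coalition may have a program of its own, the per capita nucleolus can have $2^{n^2-O(n^{3/2})}$ points. Hence its largest size over all $n$-player NTU-games is $2^{(1-o(1))n^2}$.

**Key Words:** Nucleolus, NTU-games, Multiple Objective Linear Programs, Weighted Excess.

## 1 Introduction

A main attraction of the nucleolus of Schmeidler (1969) is that it selects exactly one payoff in a game with transferable utility (TU). This remains true if the total excess of a coalition is replaced by its excess per capita, as in Grotte (1970), or is given other positive weights, see Derks and Haller (1999).

Without transferable utility (NTU), uniqueness is lost. Kalai (1975) defined the nucleolus for general excess functions, and what survives is that it consists of finitely many points, see also Christensen (1991). Greco, Malizia, Palopoli and Scarcello (2010) consider Kalai's nucleolus for games given by mixed-integer linear constraints, and Iñarra, Serrano and Shimomura (2019) survey the nucleolus in general. We have found no earlier result on how fast the number of points can grow with the number of players.

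Christensen, Lind and Tind (1996) found a class of NTU-games on which uniqueness returns. The players are the objectives of a multiple objective linear program (MOLP), and a coalition can obtain whatever the program can deliver to its members. Their excess is the gain that a coalition can secure for each member, so it is a per capita excess. With it, no coalition complains more than any of its members, and the nucleolus is determined by the one-player coalitions.

This suggests two questions. What happens to the nucleolus of a MOLP if larger coalitions are given a voice, for instance through the total excess used by Schmeidler? And how many points can the nucleolus of an NTU-game have at all?

For the first question we let the weight of a coalition depend on its size, and we take the feasible region in criterion space as the payoff set. Then either the weights never change the nucleolus of a MOLP, or they destroy its uniqueness for some MOLP. If they increase strictly, however slowly, the largest possible number of points is $2^{\Theta(n^2)}$ for $n$ objectives.

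For the second question we keep the per capita excess. The answer is $2^{(1-o(1))n^2}$, and it is reached already by games with convex polyhedral characteristic sets.

The upper bound is an elementary quantitative form of the finiteness theorem, and the work lies in the lower bounds. Symmetry cannot explain them, since permuting the players turns one payoff into at most $n!$ payoffs. Instead we let the excess of each of many players run through exponentially many values, while other coalitions move so as to occupy exactly the values left vacant. Two classical devices are borrowed: the lattice points on a sphere of Behrend (1946), and concave interpolation by a minimum of affine functions, as in Afriat (1967).

The article is organized as follows. Section 2 gives the definitions and the upper bound, and section 3 describes the games. Section 4 determines the weights that give uniqueness, and section 5 contains an example. Section 6 prepares the lower bounds, which are proved in section 7.

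## 2 Weighted Excesses and the Nucleolus

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of players. Its non-empty subsets are called coalitions. We write $x_S$ for the restriction of $x\in\mathbb R^N$ to $S$, and $e$ for a vector of ones of the appropriate length.

An *NTU-game* assigns to each coalition $S$ a non-empty closed set $V_S\subset\mathbb R^S$ such that $V_S=V_S-\mathbb R^S_+$ and $\{y\in V_S\mid y\ge x_S\}$ is bounded for every $x$. A *game* is an NTU-game together with a non-empty closed *payoff set* $X\subseteq V_N$. As in Christensen et al. (1996), the excess of $S$ at $x$ is

$$h_S(x)=\max\{t\in\mathbb R\mid x_S+te\in V_S\}.$$

This function is continuous and non-increasing, and it is concave if $V_S$ is convex.

Given positive weights $w=(w_1,\dots,w_n)$, the *weighted excess* is $f_S=w_{|S|}h_S$. Let $\theta(x)$ list the $2^n-1$ numbers $f_S(x)$ in non-increasing order. The *nucleolus* is

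$$Nu_w=\{x\in X\mid \theta(x)\le_L\theta(y)\text{ for all }y\in X\},$$

where $\le_L$ is the lexicographic order. It is non-empty when $X$ is compact.

The choice $w_k=1$ for all $k$ gives the *per capita nucleolus*, which is the one studied by Christensen et al. The choice $w_k=k$ gives the *total excess*. For a TU-game with worth function $v$, the latter is Schmeidler's excess $v(S)-\sum_{i\in S}x_i$.

When two sorted lists are compared lexicographically, common entries may be deleted from both. Also, since $h_{\{i\}}(x)=\max V_{\{i\}}-x_i$ is strictly decreasing in $x_i$,

$$y\ge x,\ y\ne x\quad\Longrightarrow\quad\theta(y)<_L\theta(x).\tag{1}$$

**Theorem 1:** For every $n$-player game and all positive weights,

$$|Nu_w|\le\prod_{k=0}^{n-2}(2^n-2^k)\le 2^{n(n-1)}.$$

*Proof:* All points $x\in Nu_w$ have the same list $\theta$. Suppose that $x_1,\dots,x_k$ are given, where $0\le k\le n-2$. They determine the weighted excesses of the $2^k-1$ coalitions inside $\{1,\dots,k\}$. The number $f_{\{k+1\}}(x)$ is one of the remaining $2^n-2^k$ entries of $\theta$, and it determines $x_{k+1}$. Finally, by (1), two points of $Nu_w$ cannot differ in the last coordinate only. □

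## 3 Two Classes of NTU-Games Defined by Multiple Objective Linear Programs

A MOLP consists of linear objectives $c^i\xi$, $i\in N$, to be maximized over a non-empty polytope of decisions $\xi$. Let $Z_N$ be its feasible region in criterion space, and let $Z_S$ be the projection of $Z_N$ on $\mathbb R^S$. Christensen et al. (1996) put

$$V_S=Z_S-\mathbb R^S_+ .\tag{2}$$

Their class $\mathcal G^{MOLP}$ consists of these NTU-games, with a non-empty polytope $X\subseteq V_N$ as payoff set. We call the game *natural* if $X=Z_N$. Every non-empty polytope occurs as $Z_N$, since convex weights on its vertices may serve as decision variables.

In these games $V_S$ is the projection of $V_N$. Hence, as in Lemma 2 of Christensen et al.,

$$0\le h_S(x)\le h_T(x)\qquad\text{for }x\in V_N,\ \emptyset\ne T\subseteq S.\tag{3}$$

In the second class, $\mathcal G^{pol}$, each coalition has its own MOLP, with one objective for each member. Thus (2) holds with arbitrary non-empty polytopes $Z_S\subset\mathbb R^S$, and $X=Z_N$.

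It will be convenient to describe a payoff $x$ by its *loss vector* $r=-x$. Square brackets indicate this change of sign, so that $h_S[r]=h_S(-r)$, and likewise for $f_S$ and $\theta$.

A *mean* is an affine function $\ell(r)=\lambda\cdot r+\gamma$ with $\lambda\ge0$ and $\sum_i\lambda_i=1$. Its *support* is $\{i\mid\lambda_i>0\}$. A convex combination of means with positive coefficients is a mean, and its support is the union of their supports. The next lemma lets us define games by listing means.

**Lemma 2:**

1. Let $\mathcal L$ be a finite set of means which contains a mean with support $\{i\}$ for each $i\in N$. There is a natural game in $\mathcal G^{MOLP}$ with $V_N=\{-r\mid\ell(r)\ge0\text{ for all }\ell\in\mathcal L\}$ and
$$h_S[r]=\min\{\ell(r)\mid\ell\in\mathcal L,\ \operatorname{supp}\ell\subseteq S\}\tag{4}$$
for all $S$ and $r$. The polytope $Z_N$ can be chosen to contain any given polytope in $V_N$.
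2. Let $\varphi$ be a minimum of finitely many means with supports in $S$, and let $C\subset\mathbb R^N$ be compact. There is a polytope $Z_S$ for which (2) gives $h_S[r]=\varphi(r)$ on $C$.

*Proof:* The set $U=\{r\mid\ell(r)\ge0\text{ for all }\ell\in\mathcal L\}$ is a non-empty polyhedron with recession cone $\mathbb R^N_+$. So $-U=Z_N-\mathbb R^N_+$ for some polytope $Z_N$. This remains true if $Z_N$ is enlarged within $-U$.

A mean whose support is not contained in $S$ becomes positive when the coordinates outside $S$ are made large. Hence the projection of $U$ on $\mathbb R^S$ is defined by the means with support in $S$. Since $\ell(r-te)=\ell(r)-t$, formula (4) follows.

For the second part, apply the first to the player set $S$. Use the means defining $\varphi$ together with the means $r_i+c$, $i\in S$, where $c$ is so large that these exceed $\varphi$ on $C$. □

## 4 Uniqueness of the Nucleolus of Games in $\mathcal G^{MOLP}$

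The following theorem shows that weights which preserve uniqueness have no effect at all.

**Theorem 3:** For positive weights $w_1,\dots,w_n$ the following are equivalent.

1. $Nu_w$ is a singleton for every natural $n$-player game in $\mathcal G^{MOLP}$.
2. $Nu_w$ equals the per capita nucleolus for every such game.
3. $w_k\le w_1$ for all $k<n$.

*Proof:* Assume statement 3. We extend the argument of Christensen et al. (1996) for equal weights. Call $\rho_i(x)=h_{\{i\}}(x)$ the regret of player $i$. Choose $x\in Z_N$ so that the non-increasing list of the $n$ regrets is lexicographically minimal. No other point of $Z_N$ dominates $x$, so $h_N(x)=0$.

Let $y\in Z_N$, $y\ne x$. Put $T=\{i\mid x_i=y_i\}$ and $\mu(z)=\max_{i\notin T}\rho_i(z)$. If $\mu(y)\le\mu(x)$, then $\mu((x+y)/2)<\mu(x)$, which contradicts the choice of $x$. Hence $\mu(x)<\mu(y)$.

Coalitions inside $T$ have the same excess at $x$ and $y$. For every other coalition, (3) and $h_N(x)=0$ give $f_S(x)\le w_1\mu(x)$. At $y$, some player outside $T$ has weighted excess $w_1\mu(y)$. Therefore $\theta(x)<_L\theta(y)$ and $Nu_w=\{x\}$. Since $x$ does not depend on $w$, statements 1 and 2 follow.

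Now assume that statement 3 fails. We construct a nucleolus with two points. This refutes both 1 and 2, since the per capita nucleolus is a singleton.

Let $k$ be the smallest index with $w_k>w_1$. Then $2\le k<n$, and $w_j<w_k$ for $j<k$. Put $T=\{1,\dots,k\}$ and $W=\max_{j\le n-k}w_j$. For a small $\varepsilon>0$, define three loss vectors:

- $p$ is $0$ on $T$ and $2/W$ outside $T$;
- $a$ is $2/w_k$ at player 1, $2(1+\varepsilon)/w_k$ on the rest of $T$, and $0$ outside $T$;
- $a'$ is obtained from $a$ by interchanging players 1 and 2.

Let $Z_N=-\operatorname{conv}\{p,a,a'\}$. Since $p_T=0$ and $a_{N\setminus T}=0$, we have $h_S[r]=\min_{i\in S}r_i$ whenever $S\subseteq T$ or $S\subseteq N\setminus T$. For $r=sp+(1-s)(\tau a+(1-\tau)a')$ with $s,\tau\in[0,1]$, this gives

$$f_T[r]=2(1-s)\bigl(1+\varepsilon\min\{\tau,1-\tau\}\bigr),\qquad\max_{S\subseteq N\setminus T}f_S[r]=2s .$$

So the largest weighted excess exceeds 1, except possibly at $(p+a)/2$ and $(p+a')/2$.

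Consider these two points. A proper subcoalition $S$ of $T$ has $f_S\le w_{|S|}(1+\varepsilon)/w_k$, which is below 1 for small $\varepsilon$. For $i\in T$ and $j\notin T$, the quantity $w_kr_i+Wr_j$ is at least 2 on $-Z_N$, and at most $2+\varepsilon$ at the two points. Hence $h_{\{i,j\}}\le\varepsilon/(w_k+W)$ there. By (3), every coalition meeting both $T$ and $N\setminus T$ has $f_S<1$ for small $\varepsilon$.

Thus the largest weighted excess equals 1 at the two points. They have the same list $\theta$ by symmetry, so the two corresponding payoffs form the nucleolus. □

## 5 An Example

Consider the MOLP

$$\begin{aligned}\text{“max”}\quad&(-4\xi_1-6\xi_2,\ \ -6\xi_1-4\xi_2,\ \ 8\xi_1+8\xi_2)\\ \text{s.t.}\quad&\xi_1+\xi_2\le1,\quad\xi_1\ge0,\quad\xi_2\ge0 .\end{aligned}$$

Its ideal point is $(0,0,8)$. The per capita nucleolus of the natural game is obtained at $\xi=(4/13,4/13)$, where all three regrets equal $40/13$.

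With the total excess we have

$$f_{\{1,2\}}=8(\xi_1+\xi_2)+4\min\{\xi_1,\xi_2\},\qquad f_{\{3\}}=8-8(\xi_1+\xi_2).$$

One of these exceeds 4 unless $\xi=(1/2,0)$ or $\xi=(0,1/2)$. At both of these decisions $\theta=(4,4,3,2,4/3,0,0)$. So the nucleolus consists of the payoffs $(-2,-3,4)$ and $(-3,-2,4)$. Their midpoint is rejected by the coalition $\{1,2\}$, whose total excess there is 5.

Two things happen here. Different payoffs share one list of excesses, and one coalition objects to all their proper mixtures. We now arrange both on a much larger scale.

## 6 Payoffs with a Common List of Excesses

### 6.1 Spherical Sets

For a positive integer $M$ let $I(M)=\{0,1/M,2/M,\dots,1\}$. Let $B$ be a set of $b$ players. A non-empty finite set $\Sigma\subset[0,1]^B$ is *spherical* if both $\sum_iu_i$ and $\sum_iu_i^2$ are constant for $u\in\Sigma$. The first part of the next lemma is Behrend's counting argument.

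**Lemma 4:**

1. If the positive integers $M_i$, $i\in B$, divide $M$, then $\prod_{i\in B}I(M_i)$ contains a spherical set with at least $(4b^2M^3)^{-1}\prod_{i\in B}M_i$ points.
2. For every spherical set $\Sigma$ there is a minimum $\chi$ of finitely many means on $\mathbb R^B$ such that $\chi=0$ on $\Sigma$ and $\chi>0$ on $(\operatorname{conv}\Sigma)\setminus\Sigma$.

*Proof:* On the product set, the two sums take at most $bM+1$ and $bM^2+1$ values, respectively. The most frequent pair of values gives the first part.

Let $u\in\Sigma$ and $y\in\operatorname{conv}\Sigma$. Then $e\cdot(y-u)=0$, and $\|y\|\le\|u\|$ in the Euclidean norm. So

$$(2e-u)\cdot(y-u)=\tfrac12\bigl(\|u\|^2-\|y\|^2+\|y-u\|^2\bigr)\ge\tfrac12\|y-u\|^2 .\tag{5}$$

After division by $\sum_i(2-u_i)$, the left side is a mean in $y$ which vanishes at $u$. Let $\chi$ be the minimum of these means over $u\in\Sigma$. □

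### 6.2 Interpolation

The excess functions available to us are concave and monotone. On a spherical set they can nevertheless imitate functions of one coordinate which are neither.

Call $\varphi:I(M)\to\mathbb R$ *$b$-tame* if for every $s\in I(M)$ there are $a\in\mathbb R$ and $\kappa\ge0$ such that $\max\{a,-ba\}+2b\kappa\le1$ and

$$\varphi(t)\le\varphi(s)+a(t-s)+\kappa(t-s)^2\qquad\text{for all }t\in I(M).\tag{6}$$

Adding a constant preserves tameness. So does taking the minimum of two tame functions, since at each $s$ we may use the $a$ and $\kappa$ of a function attaining the minimum.

**Lemma 5:** Let $\Sigma\subset[0,1]^B$ be spherical, let $i\in B$, and suppose that $u_i\in I(M)$ for all $u\in\Sigma$. For every $b$-tame function $\varphi$ on $I(M)$ there is a minimum $\hat\varphi$ of finitely many means on $\mathbb R^B$ such that $\hat\varphi(u)=\varphi(u_i)$ for all $u\in\Sigma$.

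*Proof:* Fix $u\in\Sigma$, and take the $a$ and $\kappa$ belonging to $s=u_i$. Let $\delta^i$ be the $i$-th unit vector. The vector

$$a\delta^i+\max\{0,-a\}\,e+2\kappa(e-u)$$

is non-negative, and its coordinates sum to at most $\max\{a,-ba\}+2b\kappa\le1$. Add a non-negative multiple of $e$ to obtain a vector $\lambda^u$ with sum 1.

For $v\in\Sigma$ we have $e\cdot(v-u)=0$, and the identity in (5) gives $2(e-u)\cdot(v-u)=\|v-u\|^2$. Hence, by (6),

$$\varphi(u_i)+\lambda^u\cdot(v-u)=\varphi(u_i)+a(v_i-u_i)+\kappa\|v-u\|^2\ge\varphi(v_i),$$

with equality for $v=u$. So $\hat\varphi(y)=\min_{u\in\Sigma}\{\varphi(u_i)+\lambda^u\cdot(y-u)\}$ has the required values. □

### 6.3 Compensation

The next lemma is the central step. The excess of a player rises at speed 1 with his loss, and we want tame functions which hide this movement in the sorted list.

We place these functions on a conveyor belt which rises, turns and comes back down, so that one step of the belt only permutes their values. The tame belt we use rises slightly more slowly than the player's excess. A second family of functions, making very small jumps, absorbs the difference.

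**Lemma 6:** Let $b\le n$, $M\le2^n$ and $J$ be positive integers. There is a list of $b$-tame functions $\varphi_1,\dots,\varphi_L$ on $I(M)$, with $L\le24n^3(M+J)$, such that the multiset consisting of

$$t,\ t+\frac1M,\ \dots,\ t+\frac{J-1}M,\quad\varphi_1(t),\ \dots,\ \varphi_L(t)$$

is the same for all $t\in I(M)$.

*Proof:* For real $s$ put

$$\eta(s)=\exp\Bigl(-\frac{\max\{s,0\}}{2b}\Bigr),\qquad g(s)=\max\{s,0\}+2b\,\eta(s).$$

The function $g$ is continuously differentiable, with $g'=1-\eta\ge0$, and it equals $2b$ for $s\le0$. Away from 0 we have $g''\le\eta/(2b)$. Moreover, $\eta(s+\delta)\le2\eta(s)$ for $|\delta|\le1$. Therefore

$$g(s+\delta)\le g(s)+(1-\eta(s))\,\delta+\frac{\eta(s)}{2b}\,\delta^2\qquad(|\delta|\le1).$$

It follows that for every real $c$ the functions $t\mapsto g(t+c)$ and $t\mapsto g((c-t)/b)$ are $b$-tame on $I(M)$. For the first, take $a=1-\eta$ and $\kappa=\eta/(2b)$. For the second, take $a=-(1-\eta)/b$ and $\kappa=\eta/(2b^3)$. In both cases $\eta$ is evaluated at the argument of $g$.

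*The belt.* Define

$$\sigma=\lceil4b\ln(2bM)\rceil,\qquad\Lambda=(b+1)\Bigl(\sigma+1+\frac JM\Bigr),\qquad\psi(s)=\min\Bigl\{g(s),\,g\Bigl(\frac{\Lambda-s}b\Bigr)\Bigr\}.$$

Then $\psi(s)=2b$ outside $[0,\Lambda]$, and $\psi(s)=g(s)$ for $s\le\sigma+1+J/M$. Every function $t\mapsto\psi(t+c)$ is $b$-tame.

Let $C$ be the set of integer multiples of $1/M$ in $[-1,\Lambda]$. For $t\in I(M)$, the set $t+C$ consists of $|C|$ multiples of $1/M$ and includes all those in $[0,\Lambda]$. Hence the multiset

$$\Psi=\{\psi(t+c)\mid c\in C\}$$

does not depend on $t$.

*The corrections.* Put

$$C_0=\{\sigma+j/M\mid j=0,\dots,J-1\},\qquad E=\{\sigma+j/M\mid j=0,\dots,M+J-1\}.$$

Then $C_0\subseteq C$, and $t+C_0\subseteq E$ for $t\in I(M)$. For $s\in E$ define

$$\zeta_s(t)=\begin{cases}\psi(s)&\text{if }s\in t+C_0,\\ s&\text{otherwise.}\end{cases}$$

By the choice of $\sigma$, the two values differ by $2b\,\eta(s)\le1/(2bM^2)$. Distinct points of $I(M)$ are at least $1/M$ apart. So $\zeta_s$ is $b$-tame, with $a=0$ and $\kappa=1/(2b)$.

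*The list.* Take the functions $\zeta_s$, $s\in E$, and the functions $t\mapsto\psi(t+c)$, $c\in C\setminus C_0$.

The numbers in $t+C_0$, together with the numbers $\zeta_s(t)$, form the multiset union of $E$ and $\{\psi(t+c)\mid c\in C_0\}$. Adding the remaining functions gives the multiset union of $E$ and $\Psi$, which is independent of $t$. Subtracting $\sigma$ from every function yields the required list.

Its length is

$$|C|-J+|E|=(b+1)\bigl(M(\sigma+1)+J\bigr)+2M+1\le2n\bigl(M(\sigma+3)+J\bigr).$$

Since $\ln(2bM)\le2n$, we have $\sigma\le8n^2$, and the bound on $L$ follows. □

### 6.4 Exclusion of Mixtures

**Lemma 7:** Consider an NTU-game with convex characteristic sets, and a non-empty finite set $F$ of loss vectors on which $\theta$ is constant. Suppose that there are a coalition $T$ and a number $K$ such that

1. $f_T=K$ on $F$ and $f_T>K$ on $(\operatorname{conv}F)\setminus F$;
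2. every $f_S$ which is not constant on $F$ is less than $K$ on $F$.

Then $\theta[r]<_L\theta[r']$ for all $r\in F$ and $r'\in(\operatorname{conv}F)\setminus F$.

*Proof:* Let $\mathcal C=\{S\mid f_S[r]\ge K\}$. These coalitions supply the first $|\mathcal C|$ entries of $\theta[r]$, and their weighted excesses are constant on $F$. By concavity, $f_S[r']\ge f_S[r]$ for $S\in\mathcal C$, and the inequality is strict for $T$. So the first $|\mathcal C|$ entries of $\theta[r']$ are coordinatewise at least those of $\theta[r]$, and they have a larger sum. □

## 7 Games with a Large Nucleolus

We now prove the two main theorems. In both proofs $n$ may be assumed to exceed an absolute constant. Logarithms written $\log$ are to base 2.

We begin with $\mathcal G^{pol}$, where the excesses of different coalitions can be prescribed independently.

**Theorem 8:** There are $n$-player games in $\mathcal G^{pol}$ whose per capita nucleolus has at least $2^{n^2-O(n^{3/2})}$ points. Consequently, the largest size of the per capita nucleolus is $2^{(1-o(1))n^2}$, both on $\mathcal G^{pol}$ and on the class of all $n$-player games.

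*Proof:* Put $b=\lceil\sqrt n\,\rceil$, $p=\lfloor n/b\rfloor-2$ and $M=2^{n-2b}$. Choose $p$ disjoint blocks of $b$ players each. Let $D$ be their union and let $P=N\setminus D$, so that $2b\le|P|<3b$.

For each block $B$, take a spherical set $\Sigma_B\subseteq I(M)^B$ of the size given by Lemma 4. The product $\Sigma$ of these sets is spherical in $[0,1]^D$. Let

$$F=\{r\in\mathbb R^N\mid r_D\in\Sigma,\ r_P=0\}.$$

Since $p\le b$ and $p(b-3)\ge n-6b$,

$$\log|F|\ge p\bigl((b-3)(n-2b)-\log(4b^2)\bigr)\ge n^2-O(n^{3/2}).$$

Put $X=Z_N=-\operatorname{conv}F$. The sum of the coordinates is constant on $Z_N$, so $h_N=0$ there. We prescribe the other excesses on $\operatorname{conv}F$ by the second part of Lemma 2.

*Proper subcoalitions of $D$.* For $i\in D$, let $J_i$ be the number of such coalitions with largest member $i$. Then $1\le J_i\le2^{|D|}\le M$. Give these coalitions the excesses $r_i+j/M$, $j=0,\dots,J_i-1$, in any order.

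*Coalitions other than $N$ which meet $P$.* For each $i\in D$, apply Lemma 6 with $b$, $M$ and $J_i$. Altogether this gives at most $48n^4M$ functions. Each block is contained in at least $2^{n-b-1}-1$ coalitions of the present kind, and this number exceeds $48n^4M$ for large $n$.

We can therefore assign distinct coalitions to the functions, one at a time, so that a function $\varphi$ in the list of player $i$ receives a coalition containing the block $B$ of $i$. Give that coalition the excess $\hat\varphi(r_B)$ from Lemma 5. On $F$ this equals $\varphi(r_i)$. Give every unassigned coalition $S$ of the present kind the excess $r_j$, for some $j\in S\cap P$. This is zero on $F$.

*The coalition $D$.* Give it the excess $K+\chi(r_D)$. Here $\chi$ is the function of Lemma 4 for $\Sigma$, and $K$ exceeds all the other excesses on $F$.

By Lemma 6, $\theta$ is constant on $F$. Lemma 7 with $T=D$ shows that the nucleolus is $-F$. The last assertion of the theorem now follows from Theorem 1. □

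By (1), the nucleolus of these games is unchanged if the payoff set is enlarged to all of $V_N$.

In $\mathcal G^{MOLP}$ there is much less freedom. By (4), a mean introduced for one coalition is inherited by all larger coalitions. Also, the payoff set of a natural game cannot be chosen separately from the characteristic sets. In the next proof, the first difficulty is met by using compensating coalitions of a single size and giving their proper supersets excess zero. The second is met by two players who guard the set $\operatorname{conv}F$.

**Theorem 9:** Let $0<w_1<w_2<\dots<w_n$. There is a natural $n$-player game in $\mathcal G^{MOLP}$ with

$$|Nu_w|\ge2^{n^2/6-O(n\log n)},$$

where the implied constant does not depend on the weights. Consequently, for strictly increasing weights, and in particular for the total excess, the largest size of the nucleolus of such a game is $2^{\Theta(n^2)}$.

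*Proof:* Let $d=\lfloor n/3\rfloor$. Partition $N$ into $D=\{1,\dots,d\}$, a set $G$ of two *guards*, and a set $P$ of $p=n-d-2$ players. Put

$$k=d+\lfloor p/2\rfloor,\qquad\mathcal T=\{T\mid D\subseteq T\subseteq D\cup P,\ |T|=k\},\qquad m=p-\lceil\log(25n^5)\rceil .$$

For large $n$ we have $k>d+1$ and $m\ge d$. Moreover,

$$|\mathcal T|\ge2^p/n\ge25n^42^m.$$

For $i\in D$ let $M_i=2^{m-i}$. Lemma 4 gives a spherical set $\Sigma\subseteq\prod_{i\in D}I(M_i)$ with

$$\log|\Sigma|\ge\sum_{i=1}^d(m-i)-3m-\log(4d^2)=\frac{n^2}6-O(n\log n).$$

Let $\chi$ be the function of Lemma 4 for $\Sigma$. We construct a game whose nucleolus has $|\Sigma|$ points.

*Step 1: Assignment of coalitions.* Call a coalition *exposed* if it meets $D$, misses $P$, and contains at most one guard. For an exposed $S$, let $i(S)$ be the largest member of $S\cap D$. There are $3\cdot2^{i-1}$ exposed coalitions with $i(S)=i$, and every exposed coalition has at most $d+1$ members.

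For each exposed $S$, take the list of Lemma 6 with $b=d$, $M=M_{i(S)}$ and $J=1$. The total length of these lists is at most

$$\sum_{i=1}^d3\cdot2^{i-1}\cdot48n^32^{m-i}\le24n^42^m<|\mathcal T| .$$

Assign a different coalition $T(S,\varphi)\in\mathcal T$ to each entry $\varphi$ in the list of each exposed $S$. Reserve one further coalition $T_0\in\mathcal T$. For each entry, let $\hat\varphi$ be the function of Lemma 5 for $\Sigma$ and the coordinate $i(S)$.

*Step 2: The intended nucleolus.* Fix $\omega_0$ with $w_{d+1}/w_k<\omega_0<1$. For exposed $S$ put $\omega_S=w_{|S|}/w_k$, so that $0<\omega_S<\omega_0$.

Let $R_i=R+d-i$ for $i\in D$. We take $R>0$ so large that $\omega_0R+\chi/2\le R$ on $\operatorname{conv}\Sigma$, and that

$$0\le\omega_S(R_{i(S)}+y)<\omega_0R\tag{7}$$

whenever $S$ is exposed and $y$ lies in $[0,1]$ or is a value of a function in the list of $S$. This is possible because the lists and $\chi$ do not depend on $R$.

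Put $H=w_n(R+d)/w_1$. For $r\in\mathbb R^N$ write $u(r)=(r_i-R_i)_{i\in D}$, and define

$$F=\{r\mid u(r)\in\Sigma,\quad r_j=R\text{ for }j\in P,\quad r_j=H\text{ for }j\in G\}.$$

On $\operatorname{conv}F$ we have

$$H\ge R+d\ge r_1\ge r_2\ge\dots\ge r_d\ge R.\tag{8}$$

*Step 3: The game.* Fix $r^0\in F$, and let

$$\pi_T(r)=\frac1{|T|}\sum_{j\in T}(r_j-r^0_j).$$

This is a mean with support $T$. It vanishes on $\operatorname{conv}F$ if $T\supseteq D$ or $T=G$.

Every inequality valid for the polyhedron $\operatorname{conv}F+\mathbb R^N_+$ has a non-negative inner normal. So there is a finite set $\mathcal K$ of means with

$$\operatorname{conv}F+\mathbb R^N_+=\{r\mid\ell(r)\ge0\text{ for all }\ell\in\mathcal K\}.$$

Let $\mathcal L$ consist of the following means.

- (a) The coordinates $r_j$, $j\in N$.
- (b) For each $T=T(S,\varphi)$, the means $\omega_S\bigl(R_{i(S)}+\ell(u(r))\bigr)+(1-\omega_S)\pi_T(r)$, where $\ell$ runs through the means defining $\hat\varphi$.
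- (c) The means $\omega_0R+\frac12\ell(u(r))+\frac12\pi_{T_0}(r)$, where $\ell$ runs through the means defining $\chi$.
- (d) The means $\pi_T$, for all $T\supseteq D$ with $|T|=k+1$.
- (e) The mean $\pi_G$, and the means $\frac12(\ell+\pi_G)$, $\ell\in\mathcal K$.

The supports in (b) and (c) are exactly $T$ and $T_0$, and the supports in (e) contain $G$. All the means are non-negative on $F$. For (b) this follows from Lemma 5 and (7), and for (c) from Lemma 4.

Lemma 2 now gives a natural game in $\mathcal G^{MOLP}$ with $-\operatorname{conv}F\subseteq Z_N$ and with excesses given by (4).

*Step 4: The excesses on $F$.* A coalition containing $G$ has excess 0 on $F$, by (e). So does a coalition which contains $D$ and has more than $k$ members, by (d).

Consider any other coalition. It contains no support from (d) or (e). It contains a member of $\mathcal T$ only if it is equal to that member. Hence (4), (7) and (8) give the following values at $r\in F$, where $u=u(r)$.

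| Coalition | Weighted excess |
|---|---|
| a single guard | $w_1H$ |
| an exposed coalition $S$ | $w_{\lvert S\rvert}\,(R_{i(S)}+u_{i(S)})$ |
| $T(S,\varphi)$ | $w_{\lvert S\rvert}\,(R_{i(S)}+\varphi(u_{i(S)}))$ |
| $T_0$ | $w_k\omega_0R$ |
| any remaining coalition $S$ (it meets $P$) | $w_{\lvert S\rvert}R$ |

By Lemma 6, each exposed $S$ together with its coalitions $T(S,\varphi)$ contributes a multiset which does not depend on $r$. All other entries are constant. So $\theta$ is constant on $F$, and its first entry is $w_1H$.

Put $K=w_k\omega_0R$. By (7), the entries in the second and third rows are less than $K$. By the choice of $R$, on $\operatorname{conv}F$ we have

$$f_{T_0}[r]=K+\tfrac12w_k\,\chi(u(r)).$$

Thus Lemma 7 applies, with $T=T_0$.

*Step 5: All other payoffs are worse.* Let $r\in-Z_N$, $r\notin F$. If $r_j>H$ for a guard $j$, then $f_{\{j\}}[r]>w_1H$, and so $\theta[r^0]<_L\theta[r]$.

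Otherwise $\pi_G(r)\le0$. The means in (e) are non-negative at $r$, so $\ell(r)\ge0$ for all $\ell\in\mathcal K$. Hence $r\ge r'$ for some $r'\in\operatorname{conv}F$. Lemma 7 and (1) give

$$\theta[r^0]\le_L\theta[r']\le_L\theta[r].$$

The first inequality is strict unless $r'\in F$, and the second is strict unless $r'=r$. Since $r\notin F$, at least one of them is strict.

Therefore $Nu_w=-F$, which has $|\Sigma|$ points. The last assertion of the theorem follows from Theorem 1. □

## 8 Concluding Remarks

Among weightings by coalition size, the per capita excess lies on the boundary of those that give every natural game in $\mathcal G^{MOLP}$ a single nucleolus point. For every $\varepsilon>0$, the weights $w_k=1+\varepsilon k$ already allow $2^{\Theta(n^2)}$ points. Convexity alone does not protect uniqueness either. By Theorem 8, convex polyhedral games reach the general upper bound to first order in the exponent.

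Some questions remain open. For strictly increasing weights on $\mathcal G^{MOLP}$, the coefficient of $n^2$ in the exponent has only been placed between $1/6$ and $1$. For arbitrary weights violating the condition of Theorem 3, we have shown only that two points can occur. Finally, the programs of section 7 have real coefficients and are built from exponentially many inequalities. We do not know how large the nucleolus can be when the size of the program is polynomial in $n$.
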